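# Boosting the AUC within a Constant Number of Rounds of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholz's analysis of boosting in PN spaces bounds the ranking error after $T$ rounds with edge $\gamma$ by $\frac12(1-\gamma^2)^T$, provided that the ensemble ranks the reweighted data at least as well as chance. This paper presents a booster that needs no such proviso and whose guarantee is smaller by an unbounded factor. Let $B_T$ be the error of a majority vote of $2T$ independent classifiers with edge $\gamma$. The new booster has ranking error at most $B_{T-c}$ for an absolute constant $c$, and at most $(1+O(\gamma))B_T$ for small $\gamma$. No booster can guarantee less than $B_T$. This determines the number of rounds needed for a given training AUC up to an additive constant, uniformly in the edge and the target. The constant cannot be zero, and Ada²Boost itself does not attain the new rate.

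## 1 Introduction

Boosted ensembles are often used to rank examples. It is therefore natural to ask how quickly boosting can raise the area under the ROC curve (AUC).

Scholz [1, Theorem 2] bounds the ranking error of Ada²Boost by its unnormalized ranking error on the reweighted examples. If each of $T$ base classifiers has edge at least $\gamma$ on stratified data, his Corollary 1 gives

$$1-\mathrm{AUC}\le\tfrac12(1-\gamma^2)^T,\tag{1}$$

on condition that the reweighted AUC is at least $1/2$. Without the condition, the best guarantee we know of is $(1-\gamma^2)^T$. It comes from the exponential loss of AdaBoost and RankBoost [2,3,4]. Later work relates these two algorithms [5], converts surrogate losses into ranking errors [6,7,8], and boosts the AUC in the presence of noise [9]. For classification, boost-by-majority replaces the exponential bound by an optimal binomial tail [10,11]. Its potentials have also been applied to multi-label ranking [12].

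This paper obtains the corresponding result for the AUC. Write $V_T$ for the smallest ranking error that can be guaranteed in $T$ rounds, and $B_T$ for the error of a majority of $2T$ independent votes with edge $\gamma$. Theorems 1 and 2 show that, for all $T$ and $\gamma$,

$$B_T\;\le\;V_T\;\le\;\min\Big\{\tfrac12(1-\gamma^2)^T,\;\Big(1+\frac{46\gamma}{1-\gamma^2}\Big)B_T,\;B_{T-9200}\Big\}.\tag{2}$$

Since $B_T\le(1-\gamma^2)^T/(2\gamma\sqrt{\pi T})$, this improves (1) by a factor of order $\gamma\sqrt T$ when $\gamma$ is bounded away from 1.

The difficulty is to obtain *two* votes per round, one from each member of a positive–negative pair. Treating a pair as a single example in boost-by-majority yields only one vote. With two votes the potential acquires a bilinear term, which the edge does not control. We absorb this term by re-estimating the odds locally after each round.

Several ingredients are borrowed. Potentials that anticipate ideal future votes come from [10,11], and summing pair weights into example weights comes from [4]. Splitting and merging subsets follows boosting by branching programs [13,14]. Writing the optimal ranking error as a quadratic form, and bounding it by half the squared Bhattacharyya coefficient, is known in detection theory [15,16]. The first term of the minimum in (2) follows readily from these ideas. The other two terms are the contribution of this paper.

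## 2 Formal framework and basic properties

An example set $\mathcal E=\mathcal E^+\cup\mathcal E^-$ is finite and contains both classes. The *ranking error* $R(f)=1-\mathrm{AUC}$ of a score $f$ is the fraction of misranked pairs in $\mathcal E^+\times\mathcal E^-$, with ties counted as one half. We write $\bar u=1-u$ and $u_+=\max(u,0)$. Throughout,

$$0<\gamma<1,\qquad\theta=\frac{1+\gamma}2,\qquad\alpha=\operatorname{artanh}\gamma=\tfrac12\ln(\theta/\bar\theta).$$

**Definition 1.** *A nonnegative weighting of $\mathcal E$ is* stratified *if both classes have the same positive total weight. The* edge *of a classifier $h:\mathcal X\to\{\pm1\}$ is its weighted true positive rate minus its weighted false positive rate. A $\gamma$-learner answers each stratified weighting with a classifier of edge at least $\gamma$, which may depend on earlier calls.*

*A $T$-round booster makes $T$ such calls and outputs a score that depends on $x$ only through $h_1(x),\dots,h_T(x)$. The value $V_T$ is the infimum over boosters of the supremum of $R$ over example sets and $\gamma$-learners.*

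Base classifiers partition $\mathcal E$ into *cells*. Suppose that cell $i$ contains a fraction $p_i$ of the positives and a fraction $n_i$ of the negatives, and put

$$r_i=\sqrt{p_in_i},\qquad\ell_i=\tfrac12\ln(p_i/n_i)\in[-\infty,\infty].$$

Two cells span two rectangles in the normalized PN space, with areas $p_in_j$ and $n_ip_j$. Our potentials assign a cost to each such pair of rectangles.

**Definition 2.** *A* pair cost *is a concave, symmetric, positively homogeneous function $H$ on $[0,\infty)^2$ with $0\le H(X,Y)\le\sqrt{XY}$. Its* profile *is $k_H(z)=H(e^z,e^{-z})$. The* potential *of a partition $\mathcal C$ is*

$$\Psi_H(\mathcal C)=\frac12\sum_{i,j}H(p_in_j,n_ip_j)=\frac12\sum_{i,j:\,r_ir_j>0}r_ir_j\,k_H(\ell_i-\ell_j).\tag{3}$$

The basic example is $M(X,Y)=\min(X,Y)$, with profile $e^{-|z|}$.

**Proposition 1.** *Every score that is constant on the cells of $\mathcal C$ has $R\ge\Psi_M(\mathcal C)$. Ranking by $\ell_i$ gives equality.*

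*Proof.* Pairs within cell $i$ contribute $p_in_i/2$. Two distinct cells contribute $p_in_j$, $n_ip_j$, or their mean, according to their order. Ranking by $\ell_i$ always selects the minimum. ∎

For $a,b\in[0,1]$ define

$$S_{a,b}H(X,Y)=H(aX,bY)+H(\bar aX,\bar bY),\qquad S=S_{\theta,\bar\theta}.$$

These operators commute and map pair costs to pair costs. Concavity and homogeneity give $S_{a,b}H\le H$. The operator $S$ represents one independent vote with edge $\gamma$. On profiles it acts by

$$k_{SH}(z)=\tfrac12\sqrt{1-\gamma^2}\,\big(k_H(z+\alpha)+k_H(z-\alpha)\big).\tag{4}$$

With $c_{T,l}=4^{-T}\binom{2T}{T+l}$, it follows that

$$\tfrac12S^{2T}H(1,1)=\tfrac12(1-\gamma^2)^T\sum_{l\in\mathbb Z}c_{T,l}\,k_H(2\alpha l).\tag{5}$$

For $H=M$ this is the majority error

$$B_T:=\Pr[\mathrm{Bin}(2T,\theta)<T]+\tfrac12\Pr[\mathrm{Bin}(2T,\theta)=T]=\tfrac12S^{2T}M(1,1).$$

We set $B_T=1/2$ for $T\le0$. We will use Wallis' bounds $(\pi(T+\frac12))^{-1/2}\le c_{T,0}\le(\pi T)^{-1/2}$.

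**Proposition 2.** *For $T\ge1$:*

(a) $B_T\le(1-\gamma^2)B_{T-1}$.

(b) $\dfrac{(1-\gamma^2)^T}{2\sqrt{\pi(T+1/2)}}\le B_T\le\dfrac{(1-\gamma^2)^T}{2\gamma\sqrt{\pi T}}$.

(c) $1-2B_T=2Tc_{T,0}\int_0^\gamma(1-t^2)^{T-1}dt$.

*Proof.* The numbers $e^{-2\alpha|l|}$ are the Fourier coefficients of a Poisson kernel, which is positive. The sum in (5) for $H=M$ is therefore an average of $\cos^{2T}(t/2)$ under a fixed probability measure. It decreases with $T$, giving (a).

For the lower bound in (b), keep only the term $l=0$. For the upper bound, use $c_{T,l}\le c_{T,0}$ and $\sum_le^{-2\alpha|l|}=1/\gamma$.

Differentiating the binomial distribution function gives $dB_T/d\theta=-T\binom{2T-1}{T}(\theta\bar\theta)^{T-1}$. Integrating from $\theta=1/2$ gives (c). ∎

## 3 Boosting

### 3.1 Ada²Boost

Ada²Boost [1] stratifies each of the subsets $\{h_t=+1\}$ and $\{h_t=-1\}$, preserving the product of its two class weights. It ranks by the product of the odds observed before these stratifications.

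If the reweighted AUC is at least $1/2$, then $R\le W^2/(8|\mathcal E^+||\mathcal E^-|)$, where $W$ is the final total weight [1, Corollary 1]. A stratified start has total weight $2\sqrt{|\mathcal E^+||\mathcal E^-|}$, and each round multiplies the weight by at most $\sqrt{1-\gamma^2}$. This gives (1). A better analysis of this algorithm could gain at most a constant factor.

**Proposition 3.** *For rational $\gamma$ and even $T\ge2$, there is a run of Ada²Boost in which every edge equals $\gamma$ and*

$$R\ge\frac12\Big(\frac{2+\gamma}{2+2\gamma}\Big)^2(1-\gamma^2)^T\ge\frac9{32}(1-\gamma^2)^T.$$

*Proof.* Let both classes be copies of a finite set of suitable size, with uniform measure $\mu$. Choose disjoint subsets with $\mu(A_1)=\bar\theta$ and $\mu(A_2)=2\theta\bar\theta$. Then choose $A_{t+2}\subset A_t$ with $\mu(A_{t+2})=(1-\gamma^2)\mu(A_t)$. Let $h_t$ err exactly on the two copies of $A_t$.

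We claim that $A_t$ has normalized weight $\bar\theta$ in round $t$. Whenever this holds, both local error rates are $\bar\theta$. The round then multiplies normalized weights by $1/(2\bar\theta)$ on $A_t$ and by $1/(2\theta)$ elsewhere. This gives the claim for $t=1,2$. All members of $A_t$ have the same history before round $t$. Hence, by induction, $A_{t+2}$ has weight $(1-\gamma^2)\bar\theta/(4\theta\bar\theta)=\bar\theta$ in round $t+2$.

The ensemble consequently ranks by $\sum_th_t$. This sum vanishes on both copies of $A_{T-1}\cup A_T$, a set of measure $\frac{2+\gamma}{2+2\gamma}(1-\gamma^2)^{T/2}$. Counting these ties proves the bound. ∎

By the symmetry of the two classes, AdaBoost and bipartite RankBoost with exact line search behave identically on this example.

### 3.2 CellBoost

The new algorithm, called *CellBoost*, derives its weights in each round from a pair cost $G$, the *guide*. Let $\partial_1G$ be the mean of the left and right derivatives of $G$ in its first argument. Put

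$$J_G(X,Y)=X\big[\partial_1G(\bar\theta X,\theta Y)-\partial_1G(\theta X,\bar\theta Y)\big],$$

with $J_G=0$ if $XY=0$. Since $\partial_1G$ is a nonincreasing function of $X/Y$, we have $J_G\ge0$.

> Start with the partition $\mathcal C_0$ consisting of one cell.
>
> **For** $t=1,\dots,T$:
> 1. Compute $J_{ij}=J_{G_t}(p_in_j,n_ip_j)$ for all cells $i,j$ of $\mathcal C_{t-1}$.
> 2. Spread weight $\sum_jJ_{ij}$ evenly over the positives of cell $i$, and weight $\sum_iJ_{ij}$ evenly over the negatives of cell $j$.
> 3. Obtain $h_t$ from the base learner. Split every cell by $h_t$ to obtain $\mathcal C_t$.
>
> **Output** the ranking by the values $\ell_i$ of $\mathcal C_T$.

**Fig. 1.** CellBoost with guides $G_1,\dots,G_T$.

Both classes receive total weight $\sum_{i,j}J_{ij}$, so the weighting is stratified. If this sum is zero, any stratified weighting may be used. The guide $\sqrt{XY}$ gives both classes in cell $i$ weight proportional to $r_i$, which is the stratification of [1] applied to every cell. The guides used below give extra weight to cells whose odds are close to those of many other examples.

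Consider one round with guide $G$ that turns $\mathcal C$ into $\mathcal C'$. Let $a_i,b_i$ be the true and false positive rates of the base classifier within cell $i$, chosen arbitrarily for an absent class. To the ordered pair $(i,j)$ associate

$$(X,Y)=(p_in_j,n_ip_j),\qquad(a,b,a',b')=(a_i,b_i,\bar b_j,\bar a_j).$$

Then, for every pair cost $H$,

$$\Psi_H(\mathcal C')=\tfrac12\sum_{i,j}S_{a,b}S_{a',b'}H(X,Y).\tag{6}$$

Define

$$D_G=J_G(X,Y)(a+a'-2\theta)+J_G(Y,X)(\bar b+\bar b'-2\theta).$$

Exchanging $i$ and $j$ in the second term, and using that the edge is at least $\gamma$, gives

$$\tfrac12\sum_{i,j}D_G=\sum_{i,j}J_{ij}(a_i-b_j-\gamma)\ge0.\tag{7}$$

One vote per round is now easy to obtain.

**Proposition 4.** *For every pair cost $H$, a round with guide $H$ gives $\Psi_H(\mathcal C')\le\Psi_{SH}(\mathcal C)$.*

*Proof.* Pairs with $XY=0$ contribute nothing. At an interior point, the supergradients of a concave homogeneous function of two variables form a segment. The means of the one-sided partial derivatives give its midpoint. Using this supergradient and the symmetry of $H$,

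$$S_{a,b}H(X,Y)\le SH(X,Y)-J_H(X,Y)(a-\theta)-J_H(Y,X)(\bar b-\theta).$$

Hence $S_{a,b}S_{a',b'}H\le\frac12(S_{a,b}H+S_{a',b'}H)\le SH-\frac12D_H$. Apply (6) and (7). ∎

### 3.3 An analysis by pairs of cells

The second vote becomes available when the curvature of the cost varies slowly. Put

$$\kappa=\frac{1-\gamma^2}{45\alpha}.$$

**Definition 3.** *A pair cost is* smooth *if its profile $k$ is twice continuously differentiable, $\rho=k-k''$ is positive, and $\ln\rho$ is $\kappa$-Lipschitz.*

The cost $\sqrt{XY}$ is smooth, with $\rho=1$. By (4), the operator $S$ preserves smoothness.

We first need a scalar inequality involving the Huber function $\omega(d)=\max_{0\le v\le\gamma}(v|d|-v^2/2)$. Note that $\omega(d)\le\min(d^2/2,\gamma|d|)$.

**Lemma 1.** *Let $\eta,m\in[-1,1]$ and $d=\eta-\gamma$. Let $u$ be the point of $[0,\tanh2\alpha]$ nearest to $\eta$. Then $U\le4g$, where*

$$U=\tfrac32\gamma^2m^2+\gamma^2d^2+\omega(d),\qquad g=d^2+\frac{u^2m^2-(\eta-u)^2}{1-u^2}.$$

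*Proof.* Suppose first that $\eta<0$. Then $u=0$, $g=\gamma^2+2\gamma|\eta|$ and $\omega(d)=g/2$. Moreover $\gamma^2m^2\le g$ and $\gamma^2d^2\le2\gamma|d|\le2g$. Adding these bounds gives the claim.

Next let $0\le\eta\le\tanh2\alpha$. Then $g\ge d^2+\eta^2m^2$, and

$$\gamma^2m^2\le(|\eta m|+|d|)^2\le\tfrac83\eta^2m^2+\tfrac85d^2.$$

Thus $U\le\frac32(\gamma^2m^2+d^2)\le4\eta^2m^2+3.9\,d^2\le4g$.

Finally let $\eta>u=2\gamma/(1+\gamma^2)$. Then $u\ge\gamma$ and $0<d\le1-\gamma$. For $v=(\eta-u)/\sqrt{1-u^2}\ge0$ we have

$$d-v=\frac{\gamma(1+\gamma^2-2\gamma\eta)}{1-\gamma^2}\ge\lambda:=\frac{\gamma(1-\gamma)}{1+\gamma}.$$

Hence $g\ge\gamma^2m^2+d^2-v^2\ge\gamma^2m^2+\lambda d$. We also have $\gamma^2d^2\le\gamma^2(1-\gamma)d\le2\lambda d$. Lastly, $\omega(d)\le d\min(\gamma,\frac{1-\gamma}2)\le2\lambda d$, as one checks separately for $\gamma\le1/3$ and $\gamma\ge1/3$. So $U\le\frac32\gamma^2m^2+4\lambda d\le4g$. ∎

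The next lemma is the central step. Its proof starts from the standard integral form of a proper loss [17], which we derive as needed.

**Lemma 2.** *If $H$ is smooth, then for all $X,Y\ge0$ and $a,b,a',b'\in[0,1]$,*

$$S_{a,b}S_{a',b'}H(X,Y)\le S^2H(X,Y)-D_{SH}.\tag{8}$$

*Consequently, a round with guide $SH$ gives $\Psi_H(\mathcal C')\le\Psi_{S^2H}(\mathcal C)$.*

*Proof.* The consequence follows from (6) and (7). Inequality (8) is trivial if $XY=0$, so by homogeneity take $(X,Y)=(e^z,e^{-z})$. Call its left side $F$ and its right side $\Lambda$. As a function of $(a,b,a',b')$, $\Lambda$ is the first-order Taylor polynomial of $F$ at the *ideal point* $(\theta,\bar\theta,\theta,\bar\theta)$.

*Step 1: an integral bound on $F-\Lambda$.* Put

$$\varphi(t)=\partial_1H(e^t,e^{-t})=\tfrac12e^{-t}\big(k(t)+k'(t)\big).$$

Then $\varphi'(t)=-\frac12e^{-t}\rho(t)$. Concavity, homogeneity and symmetry give $H(X',Y')\le X'\varphi(t)+Y'\varphi(-t)$ for all $t$ and all $X',Y'\ge0$.

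Write $a^{(1)}=a$ and $a^{(-1)}=\bar a$, and likewise for the other rates. For an outcome $o=(\sigma,\tau)\in\{\pm1\}^2$, put $\lambda_o=a^{(\sigma)}a'^{(\tau)}$ and $\mu_o=b^{(\sigma)}b'^{(\tau)}$. For any vector $\mathbf t=(t_o)$,

$$F\le L(\mathbf t):=\sum_o\big[e^z\lambda_o\varphi(z+t_o)+e^{-z}\mu_o\varphi(-z-t_o)\big].$$

Since $\rho$ is even, differentiating in each $t_o$ shows that

$$L(\mathbf t)=k(z)-\sum_o\int_0^{t_o}\rho(z+s)\,q_o(s)\,ds,\qquad q_o(s)=\tfrac12(\lambda_oe^{-s}-\mu_oe^s).\tag{9}$$

First take $t_o^*=(\sigma+\tau)\alpha$. Then $L(\mathbf t^*)\ge F$ for all rates, with equality at the ideal point. So $L(\mathbf t^*)$ also has first-order Taylor polynomial $\Lambda$. It is quadratic in the rates, and (9) gives exactly

$$L(\mathbf t^*)-\Lambda=\int\rho(z+s)Q(s)\,ds.$$

Here $Q$ vanishes outside $[-2\alpha,2\alpha]$, and on that interval

$$Q(s)=\tfrac12\operatorname{sign}(s)\big[(b-\bar\theta)(b'-\bar\theta)e^s-(a-\theta)(a'-\theta)e^{-s}\big].$$

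Next let $t_o^\circ$ minimize the convex function $\lambda_oe^{-t}+\mu_oe^t$ on $I=[-8\alpha,8\alpha]$. Between $t_o^*$ and $t_o^\circ$ we have $(t_o^\circ-t_o^*)q_o\ge0$. Let $\Omega(s)$ be the sum of $|q_o(s)|$ over those $o$ for which $s$ lies between $t_o^*$ and $t_o^\circ$. Then

$$F-\Lambda\le L(\mathbf t^\circ)-\Lambda=\int_I\rho(z+s)\big(Q(s)-\Omega(s)\big)\,ds.\tag{10}$$

Neither $Q$ nor $\Omega$ depends on $H$ or $z$.

Put $\Gamma=\int_I(\Omega-Q)$ and $\rho_0=\min_{s\in I}\rho(z+s)$. On the support of $Q$ we have $\rho(z+s)\le e^{10\kappa\alpha}\rho_0$. By convexity of the exponential,

$$e^{10\kappa\alpha}-1\le(1-\gamma^2)(e^{2/9}-1)\le\tfrac14(1-\gamma^2).$$

As $\Omega\ge0$, (10) yields

$$F-\Lambda\le\rho_0\Big(-\Gamma+\frac{1-\gamma^2}4\int Q_+\Big).\tag{11}$$

*Step 2: an upper bound on $\int Q_+$.* Set $\eta=a-b$ and $m=a+b-1$, and take $d,u,U,g$ from Lemma 1. Define the primed quantities likewise. Then $a-\theta=(m+d)/2$ and $b-\bar\theta=(m-d)/2$. For $0<s\le2\alpha$ this gives

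$$Q(\pm s)=\tfrac14\big[(mm'+dd')\sinh s\mp(md'+dm')\cosh s\big].$$

Use $(v+w)_++(v-w)_+\le2|v|+|w|$ together with

$$\cosh2\alpha-1=\frac{2\gamma^2}{1-\gamma^2},\qquad\sinh2\alpha=\frac{2\gamma}{1-\gamma^2}.$$

The result is

$$(1-\gamma^2)\int Q_+\le\gamma^2|mm'+dd'|+\frac\gamma2|md'+dm'|\le\frac{U+U'}2.\tag{12}$$

The last step uses $2|vw|\le v^2+w^2$ for the first term. For the second it uses $\gamma|m||d'|\le\gamma^2m^2/2+\omega(d')$, valid because $|m|\le1$, and the same inequality with primes exchanged.

*Step 3: a lower bound on $\Gamma$.* Apply the equality in (10) to the cost $\sqrt{XY}$, for which $\rho=1$. It reads

$$\Gamma=1+\gamma^2-\gamma(\eta+\eta')-\min_{\mathbf t\in I^4}\frac12\sum_o\big(\lambda_oe^{-t_o}+\mu_oe^{t_o}\big).\tag{13}$$

Let $\beta=\operatorname{artanh}u\in[0,2\alpha]$, and put

$$Z_1=ae^{-\beta}+\bar ae^\beta,\qquad Z_2=be^\beta+\bar be^{-\beta},\qquad\zeta_\sigma=\sigma\beta+\tfrac12\ln(Z_1/Z_2).$$

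Both $Z_1$ and $Z_2$ lie in $[e^{-\beta},e^\beta]$, so $|\zeta_\sigma|\le4\alpha$. Also

$$\sum_\sigma a^{(\sigma)}e^{-\zeta_\sigma}=\sum_\sigma b^{(\sigma)}e^{\zeta_\sigma}=\sqrt{Z_1Z_2}.$$

The choice $t_o=\zeta_\sigma+\zeta'_\tau$ lies in $I$. It bounds the minimum in (13) by $\sqrt{Z_1Z_2Z_1'Z_2'}\le\frac12(Z_1Z_2+Z_1'Z_2')$. Finally,

$$Z_1Z_2=\frac{(1-u\eta)^2-u^2m^2}{1-u^2}=1+\gamma^2-2\gamma\eta-g.$$

Therefore $\Gamma\ge(g+g')/2$. By (12) and Lemma 1, the right side of (11) is at most zero. ∎

The cost $M$ is not smooth. We approximate it by the cost $H_\kappa$ with profile

$$k_\kappa(z)=e^{-|z|}\Big(1+\int_0^{|z|}e^{(1-\kappa)s}ds\Big).$$

For $z\ge0$,

$$k_\kappa'(z)=e^{-\kappa z}-k_\kappa(z)=-\kappa e^{-z}\int_0^ze^{(1-\kappa)s}ds.$$

Thus $k_\kappa$ is twice continuously differentiable and decreases in $|z|$. Moreover,

$$e^{-|z|}\le k_\kappa(z)\le1,\qquad k_\kappa-k_\kappa''=(1+\kappa)e^{-\kappa|z|},\qquad\int_0^\infty k_\kappa=1+\frac1\kappa.\tag{14}$$

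The formula $\varphi'=-\frac12e^{-t}\rho$ shows that $H_\kappa$ is concave. So $H_\kappa$ is a smooth pair cost with $H_\kappa\ge M$.

If $\kappa>1$, then $H^\circ=(1-1/\kappa)H_\kappa$ is also smooth. Its profile is $e^{-|z|}-e^{-\kappa|z|}/\kappa$, so $H^\circ\le M$. A fixed number of single votes makes up this difference once all pairs of cells are summed.

**Lemma 3.** *Let $\gamma<1/200$ and $K=9200$. Then $\kappa>1$, and every partition satisfies $\Psi_{S^KM}(\mathcal C)\le\Psi_{H^\circ}(\mathcal C)$.*

*Proof.* From $\alpha\le\gamma/(1-\gamma^2)$ we get $1/\kappa\le45.01\gamma<1$. Put $\xi=1-2B_{4600}$. Proposition 2(c) and the inequalities of Wallis and Bernoulli give

$$\xi\ge\frac{9200}{\sqrt{4600.5\,\pi}}\;\gamma\Big(1-\frac{4600\gamma^2}3\Big)\ge73\gamma.$$

Thus $\kappa\xi\ge1.6$. As $\coth0.8<1.51$, it follows that $\coth(\kappa\xi/2)\le\kappa\xi$.

Let $\tilde k$ be the profile of $S^KM$. We have $\tilde k(z)\le e^{-|z|}$. Symmetry and concavity also give $\tilde k(z)\le\tilde k(0)\cosh z=(1-\xi)\cosh z$. With $\Delta(z)=(1-|z|/\xi)_+$, these imply

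$$e^{-|z|}-\tilde k(z)\ge\cosh z\,(\xi-\tanh|z|)_+\ge\xi\Delta(z).\tag{15}$$

For a function $f$, write $\langle f\rangle=\sum r_ir_jf(\ell_i-\ell_j)$, summed as in (3). Let $\psi=\sum_{i:\,r_i>0}r_i\mathbf 1_{[\ell_i,\ell_i+\xi]}$. For every shift $s$, the Cauchy–Schwarz inequality gives

$$\langle\Delta(\cdot-s)\rangle=\frac1\xi\int\psi(t+s)\psi(t)\,dt\le\langle\Delta\rangle.$$

The function $e^{-\kappa|z|}$ is convex between consecutive multiples of $\xi$. It therefore lies below its linear interpolant $\sum_le^{-\kappa\xi|l|}\Delta(z-l\xi)$. Hence

$$\frac1\kappa\big\langle e^{-\kappa|\cdot|}\big\rangle\le\frac{\coth(\kappa\xi/2)}\kappa\langle\Delta\rangle\le\xi\langle\Delta\rangle.$$

Together with (15), this gives $\langle\tilde k\rangle\le\langle k_{H^\circ}\rangle$. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ and $T\ge1$ there are guides, depending only on $\gamma$ and $T$, such that for every example set and every $\gamma$-learner CellBoost achieves*

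$$1-\mathrm{AUC}\le\min\Big\{\tfrac12(1-\gamma^2)^T,\;\Big(1+\frac{46\gamma}{1-\gamma^2}\Big)B_T,\;B_{T-9200}\Big\}.$$

*Proof.* We give two schedules of guides. Where both apply, use the one with the smaller guarantee.

*First schedule.* Let $G_t=S^{2(T-t)+1}H_\kappa$. By Lemma 2, the sequence $\Psi_{S^{2(T-t)}H_\kappa}(\mathcal C_t)$ is nonincreasing in $t$. Proposition 1 and (5) give

$$R\le\Psi_{H_\kappa}(\mathcal C_T)\le\tfrac12(1-\gamma^2)^T\sum_lc_{T,l}\,k_\kappa(2\alpha l).\tag{16}$$

Since $k_\kappa\le1$, the first bound follows.

The numbers $c_{T,l}$ are nonincreasing in $|l|$, while $e^{2\alpha|l|}k_\kappa(2\alpha l)$ is nondecreasing in $|l|$. Apply Chebyshev's sum inequality with the probability weights $\gamma e^{-2\alpha|l|}$. It bounds the right side of (16) by $B_T\cdot\gamma\sum_lk_\kappa(2\alpha l)$. By (14) and $\gamma\le\alpha$,

$$\gamma\sum_lk_\kappa(2\alpha l)\le\gamma+\frac\gamma\alpha\Big(1+\frac1\kappa\Big)\le1+\frac{46\gamma}{1-\gamma^2}.$$

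This proves the second bound.

The third bound follows from the first if $T\le K=9200$, so assume $T>K$. If $\gamma\ge1/200$, then

$$1+\frac{46\gamma}{1-\gamma^2}\le1+\frac{K\gamma^2}{1-\gamma^2}\le(1-\gamma^2)^{-K},$$

and Proposition 2(a) gives $R\le B_{T-K}$.

*Second schedule.* For $\gamma<1/200$ and $T>K$, take

$$G_t=\begin{cases}S^{2(T-K-t)+1}H^\circ,&t\le T-K,\\ S^{T-t}M,&t>T-K.\end{cases}$$

Apply Proposition 4 to the last $K$ rounds, then Lemma 3, and then Lemma 2 to the earlier rounds:

$$R=\Psi_M(\mathcal C_T)\le\Psi_{S^KM}(\mathcal C_{T-K})\le\Psi_{H^\circ}(\mathcal C_{T-K})\le\tfrac12S^{2(T-K)}H^\circ(1,1).$$

Since $H^\circ\le M$, the last expression is at most $B_{T-K}$. ∎

As stated, CellBoost may create one cell per example. Merging cells with similar odds turns the model into a branching program whose size is bounded independently of $|\mathcal E|$.

**Corollary 1.** *Let $0<\delta\le1$ and $E=\ln(6T/(\delta B_T))$. The bound of Theorem 1, multiplied by $1+\delta$, can be achieved while keeping only $O(TE/\delta)$ cells after each round.*

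*Proof.* Divide $[-E,E]$ into $O(TE/\delta)$ intervals of length at most $\nu=\delta/(12T)$. After each split, merge the cells whose $\ell_i$ lie in the same interval. Also merge those with $\ell_i>E$ into one cell, and those with $\ell_i<-E$ into another.

Fix a pair cost $H$. Each of the two outer cells has $r_i\le e^{-E}$, and $\sum_jr_j\le1$. So pairs involving an outer cell contribute at most $2e^{-E}$ to the new potential.

For two inner merged cells, $(X,Y)$ is the sum of the vectors $(X_{ij},Y_{ij})$ of their constituent pairs. Moreover $Y/X\le e^{4\nu}Y_{ij}/X_{ij}$ for each such pair. The function $H(1,\cdot)$ is concave and nondecreasing, and it vanishes at zero. Therefore

$$H(X,Y)=\sum X_{ij}H(1,Y/X)\le e^{4\nu}\sum H(X_{ij},Y_{ij}).$$

Merging thus changes any potential $\Psi$ into at most $e^{4\nu}\Psi+2e^{-E}$.

Let $R_0\ge B_T$ be the bound of Theorem 1. The inequalities used in its proof hold for arbitrary partitions, so now

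$$R\le e^{4\nu T}(R_0+2Te^{-E})\le e^{\delta/3}(1+\delta/3)R_0\le(1+\delta)R_0.\qquad∎$$

With $\delta=\gamma^2$, Proposition 2(a) shows that the compact model still achieves $R\le B_{T-9201}$.

## 4 Worst-case evaluation

This section compares Theorem 1 with what any booster can achieve. The adversary follows the majority-vote game of [10].

Take $N$ positives and $N$ negatives, all distinct, and let the cells be the patterns of past predictions. The learner *implements* prescribed rates $(a_i,b_i)$ as follows. In cell $i$ it classifies correctly the heaviest fraction $a_i$ of the positives and the heaviest fraction $\bar b_i$ of the negatives, rounding both counts up. It misclassifies the rest.

If $w_i^\pm$ are the weights of cell $i$, normalized within each class, the resulting edge is at least

$$\sum_i(w_i^+a_i-w_i^-b_i).\tag{17}$$

After $T$ rounds, rounding has changed each $p_i$ and $n_i$ by at most $T/N$. Since $\Psi_M$ is continuous, rounding can be ignored as $N\to\infty$.

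**Theorem 2.** *For all $\gamma$ and $T$ we have $V_T\ge B_T$.*

*Proof.* Implement the rates $(\theta,\bar\theta)$ in every cell and every round. By (17), every edge is at least $\gamma$. By (6), the potential $\Psi_M$ of the final partition tends to $\frac12S^{2T}M(1,1)=B_T$. Apply Proposition 1. ∎

**Corollary 2.** *For $0<\varepsilon<1/2$, let $T^*$ be the least $T$ with $V_T\le\varepsilon$, and let $T_B$ be the least $T$ with $B_T\le\varepsilon$. Then*

$$T_B\le T^*\le T_B+9200.$$

For fixed $\gamma$ and $\varepsilon\to0$, Proposition 2(b) turns this into

$$T^*=\frac{\ln(1/\varepsilon)-\frac12\ln\ln(1/\varepsilon)}{-\ln(1-\gamma^2)}+O_\gamma(1).$$

Bound (1) misses the second term of the numerator. As a numerical example, take $\gamma=0.01$ and $T=10^5$. Theorem 1 guarantees $R\le0.131\,(1-\gamma^2)^T$, whereas Ada²Boost can have $R\ge0.495\,(1-\gamma^2)^T$ by Proposition 3.

The analogy with boost-by-majority suggests that $V_T=B_T$ exactly. This is false, so Corollary 2 needs a positive additive constant.

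**Proposition 5.** *For all sufficiently small $\gamma$ we have $V_3>B_3$.*

*Proof.* A *move* assigns to each cell a pair $(v,w)$, meaning the rates $a=v+\gamma w/2$ and $b=v-\gamma w/2$. Suppose that two moves average to $(\frac12,1)$ in every cell. Then, by (17), at least one of them has edge at least $\gamma$, whatever the weights are.

Describe a cell by a *mass* $\mu$ and a *position* $\lambda$, where $p=\mu(1+\gamma\lambda)+O(\gamma^2)$ and $n=\mu(1-\gamma\lambda)+O(\gamma^2)$. A move splits it into

$$\big(\mu v,\ \lambda+w/(2v)\big)\quad\text{and}\quad\big(\mu\bar v,\ \lambda-w/(2\bar v)\big),$$

preserving total mass and mean position. Furthermore,

$$\Psi_M=\tfrac12-\tfrac\gamma2\Sigma+O(\gamma^2),\qquad\Sigma=\sum_{i,j}\mu_i\mu_j|\lambda_i-\lambda_j|.$$

Proposition 2(c) gives $B_3=\frac12-\frac\gamma2\cdot\frac{15}8+O(\gamma^3)$. It therefore suffices to force $\Sigma<15/8$ using finitely many moves that do not depend on $\gamma$.

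In round 1, use $(\frac12,1)$. This creates two cells at positions $\pm1$. In round 2, use $(\frac12-s,\,1\pm12s)$ at position $\pm1$. For a fixed small $s_0>0$, one of the choices $s=s_0$ and $s=-s_0$ has sufficient edge.

The table lists the resulting cells and two moves for round 3. These two moves again average to $(\frac12,1)$.

| cell | mass | position | move A | move B |
|---|---|---|---|---|
| top | $(1-2s)/4$ | $(2+10s)/(1-2s)$ | $(3/4,\,0)$ | $(1/4,\,2)$ |
| middle | $(1+2s)/4$ | $-10s/(1+2s)$ | $(1/2,\,3/2)$ | $(1/2,\,1/2)$ |
| middle | $(1-2s)/4$ | $-10s/(1-2s)$ | $(1/2,\,3/2)$ | $(1/2,\,1/2)$ |
| bottom | $(1+2s)/4$ | $(-2+10s)/(1+2s)$ | $(1/4,\,0)$ | $(3/4,\,2)$ |

At $s=0$, the descendants of the top, middle and bottom cells lie at $\{2\},\{\pm\frac32\},\{-2\}$ under move A. Under move B they lie at $\{6,\frac23\},\{\pm\frac12\},\{-\frac23,-6\}$. For small $s_0$ the three groups thus remain strictly ordered. Pairs from different groups then contribute to $\Sigma$ what they did before round 3, namely

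$$2\Big(\frac{1+10s-10s^2}4+\frac{1-10s-10s^2}4+\frac{1+10s^2}4\Big)=\frac32-5s^2.$$

Splitting an outer cell contributes $\mu^2w$. In the middle group, pairs moved in opposite directions contribute $w/4$, and pairs moved in the same direction contribute $\frac52s^2$. Altogether,

$$\Sigma_A=\frac{15}8-\frac52s^2,\qquad\Sigma_B=\frac{15}8-\frac32s^2.$$

Both values are below $15/8$. ∎

## 5 Conclusions

The conditional exponential AUC bound of [1] has been replaced by an unconditional binomial bound that is optimal up to an absolute number of rounds. Apart from this fixed overhead, each call to a base learner is worth two independent votes on a pair of examples. Proposition 3 shows that a new algorithm was necessary for this.

The improvement has a price. CellBoost needs $\gamma$ and $T$ in advance, as boost-by-majority does, and it outputs a branching program. Like the bound of [1], its guarantee concerns the training data. The constants 46 and 9200 have not been optimized. We have not determined the exact value of $V_T$, nor whether a weighted vote can attain the same rate.
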